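# Simultaneity in Dynamic Binary Outcome Models with Four Waves and an Exclusion Restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic Schmidt-Strauss logit model with unrestricted fixed effects, Honoré, Hu, Kyriazidou and Weidner (2023) conjectured that four waves of data do not in general identify the contemporaneous dependence parameter, with or without covariates. We show that, given the index coefficients, four waves do identify it if a bounded, strictly exogenous covariate sometimes shifts one outcome's index and leaves the other unchanged. The moment conditions are explicit and work for groups of any size $n$. We also prove a converse. For nonzero dependence parameters, continuously distributed fixed effects and almost all lag coefficients, the parameter linking two members is root-$N$ estimable from four waves if and only if one of the two is shifted alone with positive probability. Under the same assumptions it is never root-$N$ estimable from three waves. Finally, we find the minimax rate when the exclusion holds only approximately, for compactly supported designs that satisfy a generic regularity condition and whose nonzero index changes are bounded away from zero. If the index changes have a bounded density that is bounded below near an exclusive shift, this rate is $N^{-1/(n+1)}$.

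## 1 Introduction

The binary decisions of people in the same household tend to move together. Schmidt and Strauss (1975) described such dependence by a system of logit equations in which each outcome enters the index of the other with a common coefficient, $\rho$. With panel data, one would like to separate this coefficient from state dependence and from permanent differences between households.

A second line of research studies how to remove fixed effects from dynamic logit models in short panels. Honoré and Kyriazidou (2000) use a conditional likelihood and match the covariates across periods. Kitazawa (2022), Dano (2023), Honoré and Weidner (2025) and Dano, Honoré and Weidner (2026) construct moment conditions that need no matching, in the spirit of Bonhomme (2012).

The two lines meet in Honoré and Kyriazidou (2019) and in Honoré, Hu, Kyriazidou and Weidner (2023), henceforth HHKW. With four waves, the conditional likelihood identifies the lag coefficients but eliminates $\rho$. HHKW therefore count the available moment conditions numerically. They find none that involve $\rho$ with four waves, whether or not there are covariates, and they conjecture that $\rho$ is in general not identified in that case. Their counts point to two remedies. One is a fifth wave. The other, which they adopt, is to assume that the fixed effects of two spouses differ by a constant common to all couples.

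This paper provides a third remedy and determines its limits. We consider groups with $n\geq2$ members, a fixed effect for each member, a dependence parameter $\rho_{jk}$ for each pair, and bounded covariates. We say that a member is *shifted alone* if the covariates change his or her index between the last two waves and change no one else's. Taking the index coefficients as given, we obtain three results.

First, if member $j$ is shifted alone with positive probability, then four waves identify every $\rho_{jk}$, and a convex criterion estimates them at the root-$N$ rate (Theorem 1). This holds for all group sizes, parameter values and distributions of the fixed effects. For couples, a single binary covariate can identify all the parameters of the model, including the index coefficients.

Second, this source of identification is generically the only one. Under a regularity condition that holds for almost all lag coefficients, and with nonzero dependence parameters, we find all four-wave moment conditions (Theorem 2). It follows that, when the fixed effects have a density, $\rho_{jk}$ is root-$N$ estimable only if $j$ or $k$ is sometimes shifted alone, and that three waves never suffice (Theorem 3). The total counts of HHKW for four waves and unrestricted fixed effects are thus correct for generic covariate values. An exclusion restriction puts positive probability on exceptional values.

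Third, we find the minimax rate when the other members' indices change by small amounts (Theorem 4). The upper and lower bounds match for each compactly supported, regular design whose nonzero index changes are bounded away from zero.

Several ingredients come from earlier work. The weight that reorders time periods is that of Dano, Honoré and Weidner (2026). Removing an interaction by exponential weighting is the idea behind interaction screening for Ising models (Vuffray, Misra, Lokhov and Chertkov, 2016). Exclusion restrictions are familiar from static games and bundle choice; see Tamer (2003), Gentzkow (2007) and Wang (2023). For a single outcome, complete sets of moment conditions appear in Kruiniger (2020), Dano (2023) and Dobronyi, Gu, Kim and Russell (2026), and our use of poles follows Dano. The step from missing moment conditions to impossibility goes back to Johnson (2004) and Chamberlain (2010). To our knowledge, none of these papers gives a four-wave moment condition for $\rho$ in the dynamic model with unrestricted fixed effects.

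Section 2 sets out the model. Section 3 constructs the moment conditions and the estimator. Section 4 proves that the exclusion restriction is needed, and Section 5 treats approximate exclusion. Section 6 concludes. The longer proofs are in the Appendix.

## 2 The Dynamic Schmidt-Strauss Model with Fixed Effects

We observe a random sample of $N$ groups. The vector $y_t=(y_{1,t},\dots,y_{n,t})'\in\mathcal Y=\{0,1\}^n$ collects a group's outcomes in wave $t=0,1,2,3$. Row $j$ of the matrix $X_t$ holds the covariates of member $j$, and $X=(X_1,X_2,X_3)$ is bounded throughout. With $z_t=X_t\beta+\Gamma y_{t-1}$, the model for $t=1,2,3$ and $c\in\mathcal Y$ is

$$
P(y_t=c\mid y_0,\dots,y_{t-1},X,\alpha)=\frac{\exp\{c'(z_t+\alpha)+\psi(c)\}}{\sum_{u\in\mathcal Y}\exp\{u'(z_t+\alpha)+\psi(u)\}},\qquad \psi(c)=\sum_{j<k}\rho_{jk}c_jc_k. \tag{1}
$$

The distribution of $\alpha\in\mathbb R^n$ given $(y_0,X)$ is unrestricted. For $n=2$ and block diagonal $X_t$, this is the unrestricted model in Section 6 of HHKW with $T=3$.

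We write $\theta=(\beta,\Gamma)$, $\rho_{kj}=\rho_{jk}$ and $\rho_j=(\rho_{jk})_{k\neq j}$. The probability (1) at $y_{t-1}=s$ is denoted by $p_t(c\mid s)$. The change in the covariate indices between the last two waves is

$$\Delta=(X_3-X_2)\beta ,$$

and $\Delta_{-j}$ is $\Delta$ with its $j$th entry set to zero. Member $j$ is shifted alone if $\Delta_j\neq0$ and $\Delta_{-j}=0$.

A function of $(y_1,y_2,y_3)$ is *valid* at $(y_0,X)$ if its expectation given $(y_0,X,\alpha)$ is zero for every $\alpha$. We call $\rho_{jk}$ *root-$N$ estimable* if, for some estimator, $\sqrt N(\hat\rho_{jk}-\rho_{jk})$ is bounded in probability uniformly over a neighborhood of the true data generating process. In such a neighborhood, $\theta$ and the distribution of $(y_0,X)$ are fixed, $\rho$ is close to its true value, and the distribution of one group's data is close to the true one in total variation.

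We use two known facts. The first concerns the weight

$$w=\exp\{(y_2-y_1)'z_1+(y_3-y_2)'z_2+(y_1-y_3)'z_3\}.$$

Multiplying the probability of $(y_1,y_2,y_3)=(u,s,c)$ by $w$ turns it into $p_1(s\mid y_0)p_2(c\mid u)p_3(u\mid s)$. Summing over $c$ gives

$$E[w\,1\{y_1=u,y_2=s\}\mid y_0,X,\alpha]=p_1(s\mid y_0)\,p_3(u\mid s). \tag{2}$$

Summing also over $u$ shows that the functions

$$g_s=w\,1\{y_2=s\}-1\{y_1=s\},\qquad s\in\mathcal Y, \tag{3}$$

are always valid (Dano, Honoré and Weidner, 2026, Section 3.3.1). If $\Delta=0$, then $p_2=p_3$, and the finer contrasts

$$w\,1\{(y_1,y_2,y_3)=(u,s,c)\}-1\{(y_1,y_2,y_3)=(s,u,c)\},\qquad s\neq u, \tag{4}$$

are valid too. Neither (3) nor (4) involves $\rho$.

The second fact is that $\theta$ can be estimated by conditional likelihood, as in Honoré and Kyriazidou (2000, 2019), provided that

$$E\big[1\{X_2=X_3\}(X_1-X_2)'(X_1-X_2)\big]\ \text{ is nonsingular.} \tag{5}$$

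When $X_2=X_3$, the log odds of $(s,u,c)$ against $(u,s,c)$ equal

$$(s-u)'\{(X_1-X_2)\beta+\Gamma y_0\}+u'\Gamma s-s'\Gamma u+c'\Gamma(u-s).$$

Variation in $c$ determines $\Gamma$, and (5) then determines $\beta$. This is a binary logit with bounded, noncollinear regressors, so its maximum likelihood estimator $\hat\theta$ is root-$N$ asymptotically normal.

## 3 Moment Conditions for $\rho$

### 3.1 Construction

Fix a member $j$ and a state $s\in\mathcal Y$. Let $s^j$ be $s$ with its $j$th entry switched, and let $\sigma=1-2s_j$ be the direction of the switch. Define

$$
\begin{aligned}
m_{j,s}={}&(1-e^{-\sigma\Delta_j})\,1\{y_1=y_2=s,\ y_{j,3}\neq s_j\}\exp\Big\{-\sigma\sum_{k\neq j}\rho_{jk}(y_{k,3}-s_k)\Big\}\\
&+1\{y_1=s,\ y_2=s^j\}-w\,1\{y_1=s^j,\ y_2=s\}.
\end{aligned}\tag{6}
$$

To find its expectation, abbreviate $p_t(c\mid s)$ to $p_t(c)$ for $t=2,3$. Let $\lambda=e^{\sigma\Delta_j}$ and $\pi=\sum_{c:c_j=s_j}p_3(c)$. For any $c$ with $c_j\neq s_j$, equation (1) gives

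$$
p_3(c)\exp\Big\{-\sigma\sum_{k\neq j}\rho_{jk}(c_k-s_k)\Big\}=p_3(c^j)\frac{p_3(s^j)}{p_3(s)}=p_3(c^j)\,\lambda\,\frac{p_2(s^j)}{p_2(s)} .
$$

The first term in (6) therefore has expectation $p_1(s\mid y_0)p_2(s^j)(\lambda-1)\pi$. Using (2) for the last term, we obtain

$$E[m_{j,s}\mid y_0,X,\alpha]=p_1(s\mid y_0)\big[p_2(s^j)\{1+(\lambda-1)\pi\}-p_3(s^j)\big].$$

Now $1+(\lambda-1)\pi=\sum_cp_3(c)\lambda^{1\{c_j=s_j\}}$. Since $p_2(c)$ is proportional to $p_3(c)e^{-\Delta'c}$, we also have

$$p_3(s^j)=p_2(s^j)\sum_cp_3(c)e^{-\Delta'(c-s^j)}=p_2(s^j)\sum_cp_3(c)\lambda^{1\{c_j=s_j\}}e^{-\Delta_{-j}'(c-s)} .$$

Hence, for every value of the covariates,

$$
E[m_{j,s}\mid y_0,X,\alpha]=p_1(s\mid y_0)\,p_2(s^j\mid s)\sum_{c\in\mathcal Y}p_3(c\mid s)\,\lambda^{1\{c_j=s_j\}}\Big(1-e^{-\Delta_{-j}'(c-s)}\Big). \tag{7}
$$

Thus $m_{j,s}$ is valid whenever $\Delta_{-j}=0$. Otherwise its expectation is $O(|\Delta_{-j}|)$, uniformly in $\alpha$. The function involves only $\theta$ and $\rho_j$, so the interactions among the other members could even be group specific.

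### 3.2 Identification and Estimation

Let $W$ be a set of covariate values with $P(X\in W,\Delta_j\neq0)>0$. Write $m_{j,s}(r)$ for (6) with $\rho_j$ replaced by $r\in\mathbb R^{n-1}$. For the states with $s_j=0$, define

$$M_s(r)=E[1\{X\in W\}\Delta_j\,m_{j,s}(r)]=\text{constant}+\sum_{c:c_j=1}\omega_{sc}\exp\Big\{-\sum_{k\neq j}r_k(c_k-s_k)\Big\},$$

where

$$\omega_{sc}=E\big[1\{X\in W\}\Delta_j(1-e^{-\Delta_j})1\{y_1=y_2=s,\ y_3=c\}\big]>0 .$$

Each $M_s$ is convex, and so is its sample analog $\hat M_s$.

Consider a false value $\rho_j+v$, and choose the state with $s_k=1\{v_k>0\}$ for $k\ne j$. Then $-\sum_kv_k(c_k-s_k)=\sum_k|v_k|1\{c_k\neq s_k\}$. This is nonnegative for every $c$, and it equals $|v|_1=\sum_k|v_k|$ when $c$ differs from $s$ in every entry. For this state,

$$M_s(\rho_j+v)-M_s(\rho_j)\geq b\,|v|_1,\qquad b=e^{-|\rho_j|_1}\min_{s,c}\omega_{sc}>0. \tag{8}$$

We therefore let $\hat\rho_j$ minimize the convex function $\max_s\hat M_s(r)$ over a compact box that contains $\rho_j$. Let $e_N$ be the largest value of $|\hat M_s(r)-M_s(r)|$ over $s$ and the box, and let $B=\max_s|M_s(\rho_j)|$. By (8) and the definition of $\hat\rho_j$,

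$$b|\hat\rho_j-\rho_j|_1-B\leq\max_sM_s(\hat\rho_j)\leq B+2e_N.$$

Moreover, $\hat M_s(r)$ is a linear combination, with bounded coefficients, of finitely many sample means of bounded variables that vanish outside $W$. It follows that, for a constant $C$,

$$|\hat\rho_j-\rho_j|_1\leq\frac{2(B+e_N)}{b},\qquad E[e_N]\leq C\sqrt{P(X\in W)/N}. \tag{9}$$

**Theorem 1.** *Suppose that member $j$ is shifted alone with positive probability. The following hold for every $n\geq2$, every $(\theta,\rho)$ and every distribution of the fixed effects.*

*(a) If $\theta$ is known, then each $\rho_{jk}$, $k\neq j$, is point identified and root-$N$ estimable.*

*(b) If $\theta$ is unknown and (5) holds, then $(\theta,\rho_j)$ is point identified. Suppose in addition that, with positive probability, $\Delta_j\neq0$ and the covariates of all other members are the same in waves 2 and 3. Then plugging in $\hat\theta$ gives an estimator of $\rho_j$ with error $O_p(N^{-1/2})$.*

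*Proof.* For (a), let $W=\{\Delta_{-j}=0\}$. By (7), any value of $\rho_j$ that is consistent with the data is a common zero of the $M_s$. By (8), there is only one such zero. The rate follows from (9), since $B=0$ and $b$ is bounded away from zero in a neighborhood of the true process.

For (b), condition (5) identifies $\theta$, and (a) then identifies $\rho_j$. To estimate, let $W$ be the event that the other members' covariates are unchanged, which does not depend on $\theta$. The moment functions are locally Lipschitz in $\theta$, so using $\hat\theta$ adds $O_p(N^{-1/2})$ to $e_N$. ∎

Letting $v$ tend to zero along a ray in (8) shows that the Jacobian of $(M_s)_s$ has full column rank. If $\rho_j$ is interior to the box, minimizing $\sum_s\hat M_s^2$ therefore gives an asymptotically normal estimator by the usual theory of two-step GMM (Newey and McFadden, 1994).

### 3.3 Illustration: Employment for Couples

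Let member 1 be the wife and member 2 the husband, so that $01$ is the state in which only the husband works. Suppose that $\Delta_1=0$ and $\Delta_2=\delta\neq0$. The moment condition for $j=2$ and $s=00$ is linear in $e^{-\rho}$. With all probabilities and expectations conditional on $(y_0,X)$, it gives

$$
e^{-\rho}=\frac{E[w\,1\{y_1=01,y_2=00\}]-P(y_1=00,y_2=01)}{(1-e^{-\delta})\,P(y_1=y_2=00,\ y_3=11)}-\frac{P(y_1=y_2=00,\ y_3=01)}{P(y_1=y_2=00,\ y_3=11)} .
$$

For an example, let the only covariate be an indicator that the husband has reached a pension age. Assume that it enters only his equation, with a nonzero coefficient. Couples for whom it switches between waves 1 and 2 satisfy (5), and those for whom it switches between waves 2 and 3 identify $\rho$. If both types occur, all the parameters can be estimated at the root-$N$ rate from four waves, with two unrestricted fixed effects. The covariate is still allowed to affect the wife's employment through $\rho$ and through the lags.

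## 4 The Need for an Exclusion Restriction

### 4.1 The Number of Moment Conditions

We next find all the valid functions. Some values of $\Gamma$ must be set aside. For instance, when $\Gamma=0$ the model is static and two periods identify $\rho$ (Honoré and Kyriazidou, 2019).

Let $a_k=\exp\{\alpha_k+(X_2\beta)_k\}$ and $a^c=\prod_ka_k^{c_k}$. The denominators of $p_2(\cdot\mid s)$ and $p_3(\cdot\mid s)$ are

$$U_s=\sum_ce^{\psi(c)+c'\Gamma s}a^c,\qquad V_s=\sum_ce^{\psi(c)+c'(\Gamma s+\Delta)}a^c .$$

These polynomials are *multi-affine*, meaning of degree at most one in each variable. For multi-affine $F=F^0+a_jF^1$ and $G=G^0+a_jG^1$, where $F^0,F^1,G^0,G^1$ are free of $a_j$, let

$$[F,G]_j=F^0G^1-F^1G^0 .$$

Given $\rho$, we call $(\Gamma,\Delta)$ *regular* if the following two conditions hold.

- **(R1)** For all $u\neq s$, neither $\Gamma(u-s)$ nor $\Gamma(u-s)+\Delta$ has a zero entry.
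- **(R2)** There is a member $j$, with $\Delta_j\neq0$ unless $\Delta=0$, such that for each $s$ the nonzero polynomials in the list $[U_s,V_u]_j$, $u\in\mathcal Y$, are pairwise coprime.

**Lemma 1.** *Let all the dependence parameters be nonzero. For every $\Delta$, the pair $(\Gamma,\Delta)$ is regular for Lebesgue almost every $\Gamma$. The regular pairs form a Borel set, and those with $\Delta\neq0$ form an open set.*

By Fubini's theorem, for given $\beta$, $\rho$ and distribution of $X$, almost every $\Gamma$ then makes $(\Gamma,\Delta)$ regular with probability one.

**Theorem 2.** *Let all the dependence parameters be nonzero and let $(\Gamma,\Delta)$ be regular. For each initial condition, the functions in Table 1 form a basis for the valid functions. No nonzero function of $(y_1,y_2)$ alone is valid.*

**Table 1: The Moment Conditions with Four Waves**

| Index change | Basis | General $n$ | $n=2$ |
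|---|---|---|---|
| $\Delta=0$ | (4), one for each $c$ and unordered pair $\{s,u\}$ | $2^{2n-1}(2^n-1)$ / 0 | 24 / 0 |
| Member $j$ is shifted alone | $g_s$ and $m_{j,s}$, $s\in\mathcal Y$ | $2^{n+1}$ / $2^n$ | 8 / 4 |
| Two or more entries of $\Delta$ are nonzero | $g_s$, $s\in\mathcal Y$ | $2^n$ / 0 | 4 / 0 |

*Each count gives the number of basis functions, followed by the number of those that involve $\rho$.*

The totals 24 and 4 agree with the numerical counts in Table 9 of HHKW. The middle row does not appear when the rank is computed at generic covariate values.

### 4.2 A Necessary and Sufficient Condition

According to Table 1, the basis involves $\rho_{jk}$ only when $j$ or $k$ is shifted alone. At all other regular covariate values, a small change in $\rho_{jk}$ can be offset exactly by a change in the density of the fixed effects. This yields a converse to Theorem 1.

**Theorem 3.** *Let $\theta$ be known, let all the dependence parameters be nonzero, and let $(\Gamma,\Delta)$ be regular with probability one. Suppose that $\alpha$ has a density given $(y_0,X)$.*

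*(a) The parameter $\rho_{jk}$ is root-$N$ estimable if and only if $j$ or $k$ is shifted alone with positive probability.*

*(b) If $X$ has finite support, the same condition is necessary and sufficient for point identification of $\rho_{jk}$.*

*(c) If $y_3$ is not observed, then $\rho_{jk}$ is not root-$N$ estimable. If $X$ also has finite support, it is not point identified.*

Under these assumptions, all the dependence parameters are root-$N$ estimable exactly when at least $n-1$ of the members are each shifted alone with positive probability.

## 5 Approximate Exclusion Restrictions

If every member has a continuously varying covariate, no one is shifted alone. Equation (7) still allows us to use groups in which $\Delta_{-j}$ is small. We now show that, for the following class of designs, no other method attains a better rate.

Fix $\theta$, a bound $K\geq1$, and a reference value $\rho^0$ whose entries are nonzero and smaller than $K$ in absolute value. Let $\mathcal X$ be a compact set of covariate values on which $(\Gamma,\Delta)$ is regular at $\rho^0$ and the nonzero values of $\Delta$ are bounded away from zero. Fix any distribution of $(y_0,X)$ with $X\in\mathcal X$. Let $\mathcal P$ contain all the processes in which the dependence parameters lie in $[-K,K]$ and

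$$P\big(\max_l|\alpha_l|\leq K\mid y_0,X\big)\geq1/2.$$

The distribution of $\alpha$ need not vary smoothly with $X$. For a pair $j\neq k$, define

$$
\varphi(h)=P\big(\Delta\neq0,\ \min\{|\Delta_{-j}|,|\Delta_{-k}|\}\leq h\big),\qquad r_N=\min\Big\{1,\ \inf_{h\geq0}\Big(h+\frac1{\sqrt{N\varphi(h)}}\Big)\Big\}.
$$

**Theorem 4.** *There is a constant $C$, depending only on $(n,\theta,K,\rho^0,\mathcal X)$, such that for all $N$*

$$C^{-1}r_N\ \leq\ \inf_{\hat\rho_{jk}}\ \sup_{\mathcal P}\ E|\hat\rho_{jk}-\rho_{jk}|\ \leq\ Cr_N .$$

*The upper bound does not require regularity.*

*Proof of the upper bound.* Choose $\delta_0>0$ so that $|\Delta|\geq2\delta_0$ whenever $\Delta\neq0$. If $r_N\geq\min\{1,\delta_0/2\}$, a constant estimator suffices. Otherwise let $h=2r_N$. The definition of $r_N$ and the monotonicity of $\varphi$ give $N\varphi(h)\geq h^{-2}$.

After exchanging $j$ and $k$ if necessary, the set $W=\{\Delta\neq0,|\Delta_{-j}|\leq h\}$ has probability at least $\varphi(h)/2$. On this set $|\Delta_j|\geq\delta_0$. Uniformly over $\mathcal P$, every sequence has conditional probability bounded away from zero, so $b\geq P(X\in W)/C$. By (7), $B\leq ChP(X\in W)$. Inequality (9) then bounds the risk by a multiple of $h+\{NP(X\in W)\}^{-1/2}$, which is $O(r_N)$. ∎

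The lower bound is proved in the Appendix.

To illustrate the theorem, let $e_j$ be the $j$th unit vector and let $\delta\neq0$. By Lemma 1, for almost every $\Gamma$ all values of $\Delta$ in a small ball around $\delta e_j$ are regular. Suppose that $\Delta$ lies in this ball. Suppose also that the index changes of $q$ of the other members have a joint density that is bounded, and bounded below near zero, while the remaining indices do not change. Then $\varphi(h)$ is of order $h^q$ for small $h$, and

$$r_N\asymp N^{-1/(q+2)} .$$

The rate is $N^{-1/(n+1)}$ when all the indices move. For couples it is $N^{-1/3}$, so $\rho$ remains point identified even though neither spouse is ever shifted alone.

The same rate is attained in probability with unknown $\theta$, provided that $r_N\to0$ and that a separate half of the sample yields an estimator $\tilde\theta$ with error $o_p(r_N)$. Under (5), the conditional likelihood estimator qualifies whenever $\sqrt Nr_N\to\infty$. To see this, compute $\tilde\Delta$ from $\tilde\theta$ and use the window $\tilde W=\{|\tilde\Delta_{-j}|\leq2h,\ |\tilde\Delta_j|\geq\delta_0/2\}$. With probability tending to one, it contains $W$ and is contained in $\{|\Delta_{-j}|\leq3h,\ |\Delta_j|\geq\delta_0/4\}$. Replacing $\theta$ by $\tilde\theta$ moves each $M_s$ by at most $C|\tilde\theta-\theta|P(X\in\tilde W)$, so (9) applies as before.

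## 6 Conclusion

In the dynamic Schmidt-Strauss model, a covariate that shifts one member alone can take the place of a fifth wave or of a restriction on the fixed effects. Given the index coefficients, it identifies all of that member's dependence parameters from four waves, in groups of any size. Under the assumptions of Theorem 3, root-$N$ estimation is impossible with fewer waves, or from four waves without such a shift. For the designs of Theorem 4, the best rate is determined by how often the shifts come close to being exclusive.

These are results about rates for a fixed group size. The informative sequences can be rare when groups are large or outcomes are very persistent, and we have not studied performance in finite samples. The lower bounds also leave open what can be done at lag coefficients that are not regular.

## References

Bonhomme, S. (2012): "Functional Differencing," *Econometrica*, 80, 1337–1385.

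Chamberlain, G. (2010): "Binary Response Models for Panel Data: Identification and Information," *Econometrica*, 78, 159–168.

Dano, K. (2023): "Transition Probabilities and Moment Restrictions in Dynamic Fixed Effects Logit Models," arXiv:2303.00083.

Dano, K., B. E. Honoré, and M. Weidner (2026): "Dynamic Panel Multinomial Logit Models," arXiv:2610.17104.

Dobronyi, C., J. Gu, K. Kim, and T. M. Russell (2026): "Identification of Dynamic Panel Logit Models with Fixed Effects," arXiv:2104.04590 (first version 2021).

Gentzkow, M. (2007): "Valuing New Goods in a Model with Complementarity: Online Newspapers," *American Economic Review*, 97, 713–744.

Honoré, B. E., L. Hu, E. Kyriazidou, and M. Weidner (2023): "Simultaneity in Binary Outcome Models with an Application to Employment for Couples," *Empirical Economics*, 64; arXiv:2207.07343.

Honoré, B. E., and E. Kyriazidou (2000): "Panel Data Discrete Choice Models with Lagged Dependent Variables," *Econometrica*, 68, 839–874.

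Honoré, B. E., and E. Kyriazidou (2019): "Panel Vector Autoregressions with Binary Data," in *Panel Data Econometrics: Theory*, ed. by M. Tsionas. Academic Press.

Honoré, B. E., and M. Weidner (2025): "Moment Conditions for Dynamic Panel Logit Models with Fixed Effects," *Review of Economic Studies*; arXiv:2005.05942.

Johnson, E. G. (2004): "Identification in Discrete Choice Models with Fixed Effects," working paper, Bureau of Labor Statistics.

Kitazawa, Y. (2022): "Transformations and Moment Conditions for Dynamic Fixed Effects Logit Models," *Journal of Econometrics*, 229, 350–362.

Kruiniger, H. (2020): "Further Results on the Estimation of Dynamic Panel Logit Models with Fixed Effects," arXiv:2010.03382.

Newey, W. K., and D. McFadden (1994): "Large Sample Estimation and Hypothesis Testing," in *Handbook of Econometrics*, vol. 4. Elsevier.

Schmidt, P., and R. P. Strauss (1975): "Estimation of Models with Jointly Dependent Qualitative Variables: A Simultaneous Logit Approach," *Econometrica*, 43, 745–755.

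Tamer, E. (2003): "Incomplete Simultaneous Discrete Response Model with Multiple Equilibria," *Review of Economic Studies*, 70, 147–165.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*. Springer.

Vuffray, M., S. Misra, A. Lokhov, and M. Chertkov (2016): "Interaction Screening: Efficient and Sample-Optimal Learning of Ising Models," *Advances in Neural Information Processing Systems*, 29.

Wang, R. (2023): "Testing and Identifying Substitution and Complementarity Patterns," arXiv:2304.00678.

## Appendix: Proofs

### A.1 Algebraic Preliminaries

Let all the dependence parameters be nonzero. For a nonempty set $I$ of members, an *interaction polynomial* with *field* $\zeta\in\mathbb R^I$ is a positive multiple of

$$\sum_{c\in\{0,1\}^I}\exp\Big\{c'\zeta+\sum_{k<l;\ k,l\in I}\rho_{kl}c_kc_l\Big\}a^c .$$

Two of them are proportional if and only if their fields agree. The polynomials $U_s$ and $V_s$ have fields $\Gamma s$ and $\Gamma s+\Delta$. If $F=F^0+a_jF^1$ is an interaction polynomial and $|I|\geq2$, then $F^0$ and $F^1$ are interaction polynomials on $I\setminus\{j\}$. Their fields are $(\zeta_k)$ and $(\zeta_k+\rho_{jk})$, which differ in every entry.

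**Lemma 2.** *Let $F$ and $G$ be interaction polynomials on $I$, let $L$ be multi-affine in the same variables, and let $j\in I$.*

*(a) $F$ is irreducible.*

*(b) If $[F,L]_j=0$, then $L$ is a constant multiple of $F$.*

*Suppose now that the fields of $F$ and $G$ differ in entry $j$ and in at least one other entry.*

*(c) The products $F^0G^1$ and $F^1G^0$ are coprime. The polynomial $[F,G]_j$ has degree exactly two in each $a_l$, $l\in I\setminus\{j\}$, and it is coprime to $F^0$, to $F^1$ and to every monomial.*

*(d) If $[F,G]_j$ divides $[F,L]_j$, then $L\in\operatorname{span}(F,G)$.*

*Proof.* (a) The factors of a multi-affine polynomial involve disjoint sets of variables. If $a_k$ and $a_l$ were in different factors, the coefficients of $1$ and $a_ka_l$ would have the same product as those of $a_k$ and $a_l$. This would give $\rho_{kl}=0$.

(b) The case $|I|=1$ is immediate. Otherwise $F^0L^1=F^1L^0$ with $F^0$ and $F^1$ coprime, so $F^0$ divides $L^0$. The quotient is a constant $\kappa$, because $F^0$ has degree one in each of its variables. Then $L^1=\kappa F^1$.

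(c) Each of $F^0$ and $G^1$ has a different field from each of $F^1$ and $G^0$. By (a), the two products are coprime, and their difference is coprime to both. The coefficient of $a_l^0$ in $[F,G]_j$ is the bracket of the coefficients of $a_l^0$ in $F$ and $G$. These are interaction polynomials whose fields differ in entry $j$, so the bracket is nonzero by (b). Hence $a_l$ does not divide $[F,G]_j$. The same argument, applied to the coefficients of $a_l$ in $F$ and $G$, shows that the coefficient of $a_l^2$ is nonzero.

(d) Since $[F,L]_j$ has degree at most two in each variable, the quotient is a constant $\kappa$. Apply (b) to $L-\kappa G$. ∎

We will often evaluate at the root of $F$. For multi-affine $L$,

$$L\big|_{a_j=-F^0/F^1}=-[F,L]_j/F^1 . \tag{10}$$

Note also that $[F,a^u]_j$ is a monomial times $-F^1$ if $u_j=0$, and a monomial times $F^0$ if $u_j=1$.

### A.2 Proof of Lemma 1

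Fix $j$, with $\Delta_j\neq0$ unless $\Delta=0$. Under (R1), every nonzero $[U_s,V_u]_j$ has degree exactly two in each variable other than $a_j$. This follows from Lemma 2(c), except when $u=s$ and $\Delta_{-j}=0$. In that case it follows from

$$[U_s,V_s]_j=(e^{\Delta_j}-1)U_s^0U_s^1 . \tag{11}$$

Among pairs of polynomials with these exact degrees, having a common factor is a closed property. To see this, take a convergent sequence of such pairs, normalize the common factors to have unit norm, and pass to a subsequence along which the factors and cofactors converge. Their degrees cannot rise in the limit, and the degrees of a factor and its cofactor still sum to two in each variable. The limiting factor is therefore not constant. This gives openness among the pairs with $\Delta\neq0$, and also among those with $\Delta=0$. Measurability follows.

Now fix $\Delta$. Condition (R1) fails only on finitely many hyperplanes of values of $\Gamma$. Suppose that it holds. Take $s$ and $u\neq u'$ with $u\neq s$ and $[U_s,V_{u'}]_j\neq0$. The vector $u'-s$ is either zero or linearly independent of $u-s$. We can therefore choose $\nu$ with $\nu'(u-s)=1$ and $\nu'(u'-s)=0$.

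Replace $\Gamma$ by $\Gamma+te_j\nu'$. Up to positive constants, this leaves $[U_s,V_{u'}]_j$ unchanged and turns $[U_s,V_u]_j$ into

$$e^tU_s^0V_u^1-U_s^1V_u^0 .$$

By Lemma 2(c), a given irreducible polynomial divides this for at most one $t$. The two brackets thus have a common factor for only finitely many $t$. By Fubini's theorem, the set of such $\Gamma$ is null. There are finitely many triples $(s,u,u')$, and the lemma follows. ∎

### A.3 Proof of Theorem 2

Apart from the denominator of $p_1(\cdot\mid y_0)$, the probability of $(y_1,y_2,y_3)=(s,u,c)$ is a positive constant times $a^sa^ua^c/(U_sV_u)$. Functions $m$ of $(y_1,y_2,y_3)$ are therefore in linear one-to-one correspondence with arrays $(L_{su})$ of multi-affine polynomials, where the coefficient of $a^c$ in $L_{su}$ is that constant times $m(s,u,c)$. The function is valid if and only if

$$\sum_{s,u}\frac{a^sa^uL_{su}}{U_sV_u}=0 \tag{12}$$

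as a rational function of $a$. Let $j$ be as in (R2), and omit it from the brackets.

**Three waves.** For a function of $(y_1,y_2)$, the corresponding identity is

$$\sum_s\frac{a^sL_s}{U_s}=0, \tag{13}$$

with each $L_s$ multi-affine. The $U_s$ are irreducible and pairwise nonproportional, so $U_s$ divides $L_s$. Hence $L_s=\kappa_sU_s$ for a constant $\kappa_s$. Then $\sum_s\kappa_sa^s=0$, and every $L_s$ is zero.

**A reduction for $\Delta\neq0$.** Multiply (12) by $U_s$ and evaluate at the root of $U_s$. By Lemma 2(b), no other denominator vanishes there. Using (10), we get

$$\sum_u[U_s,a^u]\,\frac{[U_s,L_{su}]}{[U_s,V_u]}=0. \tag{14}$$

Suppose that Lemma 2(c) applies to $(U_s,V_u)$. Then $[U_s,V_u]$ is coprime to $[U_s,a^u]$, and by (R2) it is coprime to the other denominators in (14). It must divide $[U_s,L_{su}]$, and Lemma 2(d) gives

$$L_{su}=A_{su}V_u+B_{su}U_s \tag{15}$$

for constants $A_{su}$ and $B_{su}$. This argument covers every $u\neq s$. It also covers $u=s$ if $\Delta$ has at least two nonzero entries.

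The solutions of (12) that satisfy (15) for all $s$ and $u$ form a space of dimension at most $2^n$. Indeed, for these solutions (12) reads

$$\sum_s\frac{a^s\sum_uA_{su}a^u}{U_s}+\sum_u\frac{a^u\sum_sB_{su}a^s}{V_u}=0 .$$

The denominators are irreducible and pairwise nonproportional, so $\sum_uA_{su}a^u=\kappa_sU_s$ and $\sum_sB_{su}a^s=\tilde\kappa_uV_u$. Substituting back gives $\tilde\kappa=-\kappa$. The solution is thus determined by the $2^n$ numbers $\kappa_s$.

**Two or more nonzero entries.** We have shown that the dimension is at most $2^n$. On the sequences $(s,s,c)$, the function $g_s$ equals $e^{-\Delta'(c-s)}-1$ and the other functions in (3) vanish. The $g_s$ are therefore linearly independent, and they form a basis.

**Member $j$ is shifted alone.** Fix $s$, and write $U_s=F+a_jG$ and $L_{ss}=L^0+a_jL^1$. Suppose first that $s_j=0$. By (15), the ratios in (14) are constants for $u\neq s$. Together with (11), this gives

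$$a^s\,\frac{FL^1-GL^0}{F}=FH_1+GH_2$$

for multi-affine $H_1$ and $H_2$ that are free of $a_j$. Hence $F$ divides $L^0$. Subtracting a multiple of $U_s$ from $L_{ss}$ does not change the left side, so we may take $L^0=0$. Then

$$a^sL^1=FH_1+GH_2. \tag{16}$$

We claim that $L^1\in\operatorname{span}(F,G)$. If $n=2$, then $F$ and $G$ span all the affine polynomials in their one variable. If $n\geq3$, choose $k\neq j$ and evaluate (16) at the root of $F$ in $a_k$. By (10),

$$[F,a^s]_k[F,L^1]_k=[F,G]_k[F,H_2]_k .$$

The fields of $F$ and $G$ differ in every entry, so Lemma 2(c) and (d) prove the claim.

Since $V_s=F+e^{\Delta_j}a_jG$, we conclude that $L_{ss}\in\operatorname{span}(U_s,V_s,a_jF)$. If $s_j=1$, the same argument with $(F,L^0)$ and $(G,L^1)$ exchanged gives $L_{ss}\in\operatorname{span}(U_s,V_s,G)$. Each $s$ thus adds at most one dimension to the solutions that satisfy (15), and the total dimension is at most $2^{n+1}$.

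On the sequences $(s,s,c)$ with $c_j\neq s_j$, all the proposed basis functions vanish except $g_s$ and $m_{j,s}$. There $g_s$ is a nonzero constant, while $m_{j,s}$ varies with $c$ because $\rho_j\neq0$. The $2^{n+1}$ functions are therefore linearly independent, and they form a basis.

**No change in the indices.** Here $V_u=U_u$. Multiplying (12) by $U_s^2$ and evaluating at the root of $U_s$ gives $[U_s,L_{ss}]=0$, so $L_{ss}=A_{ss}U_s$. Multiplying (12) by $U_s$ and evaluating again gives

$$A_{ss}[U_s,a^s]+\sum_{u\neq s}[U_s,a^u]\frac{[U_s,L_{su}+L_{us}]}{[U_s,U_u]}=0 .$$

As before, $L_{su}+L_{us}=A_{su}U_u+A_{us}U_s$ for some constants. Equation (12) now takes the form (13) with $L_s=\sum_uA_{su}a^u$, so all the $A_{su}$ are zero. The solutions are exactly the arrays with $L_{su}=-L_{us}$. This space has one dimension for each $c$ and each unordered pair $\{s,u\}$. The corresponding contrasts (4) are valid and have disjoint supports, so they form a basis. ∎

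### A.4 Proof of Theorem 3

Sufficiency in (a) and (b) follows from Theorem 1. For necessity, suppose that with probability one neither $j$ nor $k$ is shifted alone.

Fix such a regular value of $(y_0,X)$, and let $\mu$ be the conditional distribution of $\alpha$. Let $f_\varepsilon(\alpha)$ be the vector of sequence probabilities when $\rho_{jk}$ is increased by $\varepsilon$. Define

$$\Omega_\varepsilon=\int f_\varepsilon f_\varepsilon'\,d\mu,\qquad d_\varepsilon=\int(f_\varepsilon-f_0)\,d\mu .$$

Let $\mathcal M$ be the space of valid functions at $\varepsilon=0$, viewed as vectors. By Theorem 2, it has a basis that does not involve $\rho_{jk}$ and remains valid for every $\varepsilon$. Hence $f_\varepsilon(\alpha)$ and $d_\varepsilon$ lie in $\mathcal M^\perp$.

Since $\mu$ has a density and $f_0$ is analytic, $\Omega_0$ is positive definite on $\mathcal M^\perp$. By continuity, so is $\Omega_\varepsilon$, uniformly for small $\varepsilon$. Let $\nu=\Omega_\varepsilon^+d_\varepsilon$, where $+$ denotes the Moore-Penrose inverse. For all small $\varepsilon$,

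$$\Omega_\varepsilon\nu=d_\varepsilon\quad\text{and}\quad|\nu|\leq1. \tag{17}$$

When (17) holds, $d\mu_\varepsilon=(1-\nu'f_\varepsilon)\,d\mu$ is nonnegative and satisfies $\int f_\varepsilon\,d\mu_\varepsilon=\int f_0\,d\mu$. Summing the entries shows that $\mu_\varepsilon$ has mass one. When (17) fails, set $\mu_\varepsilon=\mu$. This construction is measurable in $(y_0,X)$.

Let $P_\varepsilon$ be the resulting distribution of the data. Its likelihood ratio with respect to $P_0$ equals one where (17) holds, and lies in $[e^{-3|\varepsilon|},e^{3|\varepsilon|}]$ elsewhere. By dominated convergence,

$$\chi^2(P_\varepsilon,P_0)\leq(e^{3|\varepsilon|}-1)^2\,P\{(17)\text{ fails}\}=o(\varepsilon^2).$$

If $X$ has finite support, then $P_\varepsilon=P_0$ for all small $\varepsilon$, which proves (b).

For (a), fix any $M>0$ and let $\varepsilon=3M/\sqrt N$. The total variation distance between the two samples of size $N$ tends to zero. Under at least one of the two processes, any estimator therefore errs by more than $M/\sqrt N$ with probability at least $1/2-o(1)$. Since $M$ is arbitrary, $\rho_{jk}$ is not root-$N$ estimable.

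For (c), apply the same argument to $(y_1,y_2)$. By Theorem 2, $\mathcal M=\{0\}$ whether or not anyone is shifted alone. ∎

### A.5 Proof of the Lower Bound in Theorem 4

Let $\mu$ be uniform on $[0,1]^n$, and let $\|\cdot\|$ be the norm in $L^2(\mu)$. Define $f_\varepsilon$, $\Omega_0$ and $d_\varepsilon$ as above, starting from $\rho^0$. Let $\tau=\min\{|\Delta_{-j}|,|\Delta_{-k}|\}$ if $\Delta\neq0$, and $\tau=1$ if $\Delta=0$. The next lemma says that the bias of any moment function is at least of order $\tau$ times its sensitivity to $\rho_{jk}$.

**Lemma 3.** *There is a constant $C$ such that, for all $X\in\mathcal X$, all $y_0$, all $|\varepsilon|\leq1$ and all vectors $m$,*

$$\tau\,|m'd_\varepsilon|\leq C|\varepsilon|\,\|m'f_0\| .$$

*Proof.* By compactness, it suffices to fix $y_0$ and prove the inequality for $X\in\mathcal X$ near a given point $X^0\in\mathcal X$. Let $\mathcal C$ be the orthogonal complement of the valid functions at $X^0$. By continuity, $\|m'f_0\|\geq|m|/C$ for $m\in\mathcal C$ and $X$ near $X^0$. The formulas for the basis functions that Table 1 gives at $X^0$ are continuous in $X$. Evaluated at a nearby $X$, these functions together with $\mathcal C$ still span all vectors.

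Suppose first that no member is shifted alone at $X^0$. Then the basis functions remain valid at nearby points of $\mathcal X$ for every $\varepsilon$. When $\Delta=0$ at $X^0$, this is because the nonzero values of $\Delta$ are bounded away from zero. We may therefore take $m\in\mathcal C$, and the inequality follows from $|d_\varepsilon|\leq C|\varepsilon|$.

Now suppose that $\Delta=\delta e_l$ at $X^0$, with $\delta\neq0$. The $g_s$ contribute to neither side, so we may write

$$m=\sum_s\kappa_sm_{l,s}+m_\perp,\qquad m_\perp\in\mathcal C.$$

We show below that, near $X^0$,

$$\|m'f_0\|\geq\big(|\Delta_{-l}|\,|\kappa|+|m_\perp|\big)/C. \tag{18}$$

This implies the lemma. If $l\in\{j,k\}$, then $\tau\leq|\Delta_{-l}|$ and $|m'd_\varepsilon|\leq C|\varepsilon|(|\kappa|+|m_\perp|)$. If $l\notin\{j,k\}$, then $m_{l,s}$ does not involve $\rho_{jk}$, so (7) holds for every $\varepsilon$. Differentiating (7) in $\varepsilon$ gives $|m_{l,s}'d_\varepsilon|\leq C|\varepsilon||\Delta_{-l}|$.

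Suppose that (18) fails. Then there is a sequence of points $X\to X^0$ and vectors $m$ with

$$|\Delta_{-l}||\kappa|+|m_\perp|=1\quad\text{and}\quad\|m'f_0\|\to0.$$

Write $\Delta_{-l}$ as $|\Delta_{-l}|$ times a unit vector whose $l$th entry is zero. Along a subsequence, this unit vector tends to some $v$, while $|\Delta_{-l}|\kappa\to\bar\kappa$ and $m_\perp\to\bar m\in\mathcal C$, with $|\bar\kappa|+|\bar m|=1$. Expanding the last factor in (7) and passing to the limit gives, at $X^0$ and for all $\alpha\in[0,1]^n$,

$$\sum_s\bar\kappa_s\,p_1(s\mid y_0)p_2(s^l\mid s)\sum_cp_3(c\mid s)\,e^{(1-2s_l)\delta1\{c_l=s_l\}}\,v'(c-s)+\bar m'f_0=0 .$$

Let $\partial=\sum_{i\neq l}v_ia_i\,\partial/\partial a_i$. The sum over $c$ is a positive constant times $\{\partial U_s-(v's)U_s\}/V_s$. Let $(L_{su})$ be the array that corresponds to $\bar m$. For positive constants $C_s$, we obtain the identity of rational functions

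$$\sum_sC_s\bar\kappa_s\frac{a^sa^{s^l}\{\partial U_s-(v's)U_s\}}{U_sV_s}+\sum_{s,u}\frac{a^sa^uL_{su}}{U_sV_u}=0 .$$

Fix $s$, write $U_s=F+a_lG$, and take brackets with respect to $a_l$. The step that led to (14) now gives

$$C_s\bar\kappa_s[U_s,a^{s^l}]\frac{F\,\partial G-G\,\partial F}{(e^\delta-1)FG}+\sum_u[U_s,a^u]\frac{[U_s,L_{su}]}{[U_s,V_u]}=0 .$$

Suppose that $s_l=0$. Every term in the sum over $u$ can be written with a denominator coprime to $G$. For $u\neq s$ this follows from Lemma 2(c). For $u=s$, the factor $G$ in $[U_s,a^s]$ cancels the one in (11). In the first term, however, $[U_s,a^{s^l}]$ is a monomial times $F$. Hence $G$ must divide $\bar\kappa_s\,\partial G$.

The polynomial $\partial G$ is multi-affine and has no constant term, and it is nonzero because $v\neq0$. It is therefore not a multiple of $G$, so $\bar\kappa_s=0$. If $s_l=1$, the same argument applies with $F$ and $G$ exchanged.

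Thus $\bar\kappa=0$. Then $\bar m$ is valid at $X^0$ and lies in $\mathcal C$, so $\bar m=0$. This contradicts $|\bar\kappa|+|\bar m|=1$ and proves (18). ∎

We now construct two processes that are hard to tell apart. Let $0<\varepsilon\le 1$. Where $\tau>0$, Lemma 3 shows that $d_\varepsilon$ is orthogonal to the kernel of $\Omega_0$. Hence $\nu=\Omega_0^+d_\varepsilon$ solves $\Omega_0\nu=d_\varepsilon$, and

$$\|\nu'f_0\|^2=\nu'd_\varepsilon\leq\frac{C\varepsilon}{\tau}\|\nu'f_0\| .$$

The function $\nu'f_0$ is a polynomial of bounded degree in $(e^{\alpha_1},\dots,e^{\alpha_n})$, divided by the product of all the transition denominators. That product is bounded above and below on $[0,1]^n$, uniformly over $\mathcal X$. All norms on a finite-dimensional space are equivalent, so for some constant $C_1$,

$$\sup_{\alpha\in[0,1]^n}|\nu'f_0|\leq C_1\varepsilon/\tau .$$

The first process has parameter $\rho^0$. Its fixed effects have distribution $(1+\nu'f_0)\,d\mu$ where $\tau>C_1\varepsilon$, and distribution $\mu$ elsewhere. The second process has $\rho^0_{jk}$ increased by $\varepsilon$, and its fixed effects always have distribution $\mu$. Where $\tau>C_1\varepsilon$, both give the sequence probabilities $\int f_\varepsilon\,d\mu$, which also shows that the reweighted measure has mass one. For small $\varepsilon$ both processes belong to $\mathcal P$. If $C_1\varepsilon<1$, their $\chi^2$ divergence is at most $(e^{3\varepsilon}-1)^2\varphi(C_1\varepsilon)$.

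The definition of $r_N$ gives $N\varphi(r_N/2)\leq4/r_N^2$. Take $\varepsilon=\varepsilon_0r_N$, with $\varepsilon_0\leq1/(2C_1)$. Then $N$ times the divergence is $O(\varepsilon_0^2)$. For a sufficiently small constant $\varepsilon_0$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. By Le Cam's two-point argument (Tsybakov, 2009, Chapter 2), the risks of any estimator under the two processes sum to at least $\varepsilon/2$. The minimax risk is therefore at least $\varepsilon_0r_N/4$. ∎
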